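# The Price of Hidden Friendship in Federated Learning with Client Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

When a client drops out of a federated learning (FL) round, the server can replace its update by that of a *friend*, an active client with similar data. If the friends are known, dropout costs no extra rounds. We determine, up to logarithmic factors, what it costs when they are hidden. Consider $K$ clients with smooth nonconvex objectives, of which an adversary removes a fraction $\alpha$ in each round, each for fewer than $\tau$ consecutive rounds. Outside degenerate regimes, the minimax number of rounds needed to find an $\epsilon$-stationary point is
$$\tilde\Theta\Big(N+\tau\min\big\{\alpha N,\ (KN)^{1/3},\ (K\sigma_P/\epsilon)^{1/2},\ K\big\}\Big),$$
where $N\propto\epsilon^{-2}$ is the complexity without dropout and $\sigma_P$ bounds the dissimilarity of any two clients. The upper bound is attained by a deterministic algorithm. It needs neither stationary similarity scores nor a gap between friends and non-friends, and it reaches the error floor of known-friend substitution up to a constant. The lower bound holds for all randomized algorithms, even with local steps and advance knowledge of the dropout schedule. If clients are only required to share a constant fraction of the rounds, hidden friendship is exponentially more expensive than known friendship.

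## 1 Introduction

An FL server [2] does not control which clients answer it. Ignoring the missing clients leaves an error floor that grows with data heterogeneity [1, 9]. Waiting for them, or reusing their old updates [3, 4], removes the floor, but then the length of the absences multiplies the training time.

Wang and Xu [1] proposed a third option: substitute the update of a similar active client. With known friendships, this gives the full-participation rate down to a small floor, however long the absences are. Their main question is whether a server that must *discover* the friendships can do as well. Their algorithm, FL-FDMS, does so asymptotically, provided that each pair of clients has the same expected similarity score in every round and that a gap separates friends from non-friends.

This proviso removes the central difficulty. Two clients may agree on every model seen so far and disagree on the next one, at a time when one of them is away. Can the server still profit from friends that it does not know? If so, how many absences must it sit through? We answer both questions.

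**Main Contributions**. (1) We give an algorithm, FL with Witness Voting (FL-WV), that exploits hidden friends under adaptive adversarial dropout. For a fixed population, the factor multiplying the absence length falls from $\epsilon^{-2}$ to $\epsilon^{-2/3}$ without any heterogeneity bound, and to $\epsilon^{-1/2}$ with one. It never exceeds $\tilde O(K)$. (2) We prove a lower bound that matches in all parameters up to logarithmic factors. It shows that hidden friends are worthless in the worst case once $K\gtrsim\alpha^3N^2$. (3) We determine the complexity when a few friends suffice to cover all absences of a client. The price can then be bounded with only logarithmic dependence on $K$. (4) Under the participation assumptions of [1], but without the proviso on scores, we prove an exponential separation between known and hidden friendship.

## 2 Related Work

The closest work is [1], from which we take friend substitution and the friend presence assumption. FedLaAvg [4] and MIFA [3] fill in missing updates from memory, and MimiC [5] corrects the received ones. Other analyses allow general or non-stationary participation under regularity conditions [6, 7, 8]. These guarantees deteriorate as absences lengthen, and they make no use of pairwise similarity. Su et al. [9] find the minimax error floor under adversarial dropout with a global heterogeneity bound. Tyurin proves tight time complexities under arbitrary worker dynamics [10] and studies the gap between homogeneous and heterogeneous workers [11]. Clustered FL [12, 13] recovers groups of similar clients, typically under separation conditions. We know of no earlier lower bound on the rounds lost to friend discovery under dropout.

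Several of our tools have precedents. Selecting a vector by the radius of its majority ball goes back to Nemirovski and Yudin (see [14]). Elimination by majority and doubling of weights come from Halving and Winnow [15], and from prediction with specialists [16]. The counting step in Lemma 4 is close to the sparsity bound for parallel greedy spanners [17]. Our hard objective builds on the chain of Carmon et al. [18] and the smoothed progress indicator of Arjevani et al. [19]. The new ingredients are a square-root mistake bound that follows from friend presence, and a population that attains it. All proofs are self-contained.

## 3 Federated Learning with Dropout and Hidden Friends

A server and clients $\mathcal K=\{1,\dots,K\}$, $K\ge2$, seek $w\in\mathbb R^d$ with $\|\nabla f(w)\|\le\epsilon$, where
$$f(w)=\frac1K\sum_{k=1}^KF^k(w).$$
In round $t$, an adversary chooses the active set $\mathcal S_t$ subject to $|\mathcal K\setminus\mathcal S_t|\le\alpha K$, where $\alpha\in(0,1)$. The round has three steps.

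1. **Download**. The server sends a message to each active client.
2. **Local computation**. Each active client evaluates its own objective and gradient at up to $Q$ adaptively chosen points.
3. **Upload**. Each active client sends a message to the server.

Our lower bounds allow arbitrary messages, client memory and randomness. Our algorithm has $Q=1$: it broadcasts one model and receives a loss and a gradient from each active client. Its adversary may see the entire history and the current model.

**Assumption 1 (Smoothness).** Every $\nabla F^k$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.

**Assumption 2 (Accurate Reports).** Whenever client $k$ is asked about $w$, it reports the same pair $(\hat F^k(w),g^k(w))$, and
$$|\hat F^k(w)-F^k(w)|\le\frac{\epsilon^2}{32L},\qquad\|g^k(w)-\nabla F^k(w)\|\le\frac\epsilon{20}.$$

These bounds are used only at the points visited. They hold for exact local evaluations, and they accommodate large mini-batches whose seed is determined by $w$.

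**Definition 1 (Friendship).** Let $\sigma_{i,j}=\sup_w\|g^i(w)-g^j(w)\|$, and let $\sigma_P\in(0,\infty]$ bound all $\sigma_{i,j}$. For a tolerance $\sigma_F\ge0$, the friends of $k$ are $\mathcal B_k=\{j:\sigma_{k,j}\le\sigma_F\}$. In particular, $k\in\mathcal B_k$.

This is the pathwise version of the definition in [1]. Friendship need not be transitive, and non-friends may agree on large regions.

**Assumption 3 (Friend Presence).** Each client $k$ has a set of at most $B$ friends, at least one of which is active in every round that $k$ misses.

The choice $B=K$ gives the assumption of [1], and the formula in the abstract refers to this case.

**Assumption 4 (Bounded Absence).** Each client is active at least once in any $\tau$ consecutive rounds.

## 4 Round Complexity

Write $N=L\Delta/\epsilon^2$ and $D=\sigma_P/\epsilon$, and assume $N\ge1$. Substituting known friends changes the average report by at most $\alpha\sigma_F$. For $\epsilon\ge10\alpha\sigma_F$, gradient descent with such substitutes needs $O(N)$ rounds, whatever $\tau$ is. The number of additional absences needed when the friends are hidden turns out to be
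$$R=\min\Big\{\alpha N,\ \ (KN)^{1/3},\ \ (KD)^{1/2},\ \ K,\ \ (BN)^{1/2},\ \ BD\Big\}.$$

**Theorem 1.** Let Assumptions 1–4 hold and let $\epsilon\ge10\alpha\sigma_F$. Given only $L$, $\epsilon$ and $\alpha$, FL-WV stops at a point with $\|\nabla f\|\le\epsilon$ within
$$34N+O\big(\tau\log(2\tau)\,(1+R\log^2K)\big)$$
rounds. Without Assumption 3, the same holds with $\alpha N$ in place of $R$.

For a horizon $T\ge1$, set
$$r=\big\lceil512\ln\big(4KQ(T+1)^2\big)\big\rceil.$$

**Theorem 2.** There are universal constants $c,C>0$ with the following property. Suppose that
$$\alpha\min\{K,N,D\}\ge Cr\qquad\text{and}\qquad T\le c\,(N+\tau R)/r.$$
Then there is a fixed dropout schedule such that every randomized algorithm, even one that knows the schedule, fails on some instance. The instance satisfies Assumptions 1–4 with exact reports and $\sigma_F=0$, and the output after $T$ rounds has $\|\nabla f\|>\epsilon$ with probability at least $3/4$.

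Up to the logarithm $r$, the first condition excludes only degenerate cases. If $\alpha K<1$, nobody drops out. If $\alpha D\ll1$, the dropouts can be ignored. If $\alpha N\ll1$, the term $R$ in Theorem 1 is negligible.

**Round Complexity.** In all other cases, the minimax complexity is $\tilde\Theta(N+\tau R)$. This has three consequences.

- For fixed $K$, discovery costs at most $\tilde O(\tau K)$ extra rounds at any accuracy above the floor.
- For $B=K$, the ratio $R/(\alpha N)$ is small exactly when $K\ll\alpha^3N^2$. In larger populations, a guarantee that every missing client has an identical active twin is worth at most logarithmic factors.
- If each client has one dependable friend ($B=1$), then $R\le\min\{\sqrt N,D\}$ for any population size.

In place of Assumption 4, Wang and Xu require every pair of clients to be jointly active in a constant fraction of the rounds so far. This permits absences of growing length.

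**Theorem 3.** Let $B=K$. Replace Assumption 4 by the requirement that, for all $t$, every pair of clients is jointly active in at least $t/16$ of the first $t$ rounds. There are universal $c,C>0$ such that, if $\alpha K\ge Cr^3$, the conclusion of Theorem 2 holds with
$$\epsilon^2=c\min\Big\{\frac{\alpha L\Delta}{r^2},\ \frac{\alpha^2\sigma_P^2}{r}\Big\}.$$

For example, fix $\alpha,L,\Delta,\sigma_P$ and let $Q$ be polynomial in $K$. Reaching a gradient norm of order $K^{-1/3}$ takes $O(K^{2/3})$ rounds with known friends and $\exp(\Omega(K^{1/3}))$ rounds with hidden ones. This does not contradict [1], whose proviso on similarity scores is not imposed here. It shows that no algorithm can keep their rate once the proviso is dropped.

## 5 Friend Discovery by Witness Voting

A false friend looks like a true one until the moment it deviates. However, a false friend has friends of its own, and one of them is always active. The server therefore lets *plausible friends of plausible friends* vote on the substitute. An adversary that plans $n$ further deceptions must keep $n$ such voters active, and each deception exposes half of the voters. So $n$ deceptions use up about $n^2$ clients.

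### 5.1 Algorithm (FL-WV)

Set
$$\sigma=\frac\epsilon{10\alpha}\ge\sigma_F,\qquad\eta=\frac\epsilon{2L},\qquad\theta=\frac{\epsilon^2}{16L}.$$
The server keeps distances $\delta(i,j)$, initially $0$, and weights $\omega_{k,j}$, initially $1$. It also keeps a mode, *plain* or *weighted*, initially plain.

**Substitution**. Suppose the active set $\mathcal S$ has reported vectors $g^j$. The *candidates* and *witnesses* of an inactive client $k$ are
$$\mathcal C_k=\{j\in\mathcal S:\delta(k,j)\le\sigma\},\qquad\mathcal W_k=\{j\in\mathcal S:\delta(k,j)\le2\sigma\}.$$
Witness $j$ has vote $1$ in plain mode and $\omega_{k,j}$ in weighted mode. Let $\mathrm{rad}_k(v)$ be the smallest $\varrho$ such that the witnesses with $\|g^j-v\|\le\varrho$ hold more than half of the vote. The substitute for $k$ is the report of
$$\phi(k)\in\arg\min_{j\in\mathcal C_k}\mathrm{rad}_k(g^j).$$

**Roll Calls**. A roll call at $x$ broadcasts $x$ until every client has answered. It takes at most $\tau$ rounds and yields the averages $\hat f(x)$ and $\hat g(x)$ of all $K$ reports.

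**Epochs**. Each epoch starts from an *anchor* $x_0$ at which a roll call has been held. The first anchor is $w_0$. Let $\ell$ be the duration of the anchor's roll call.

1. **Audit**. For all $i,j$, set $\delta(i,j)\leftarrow\max\{\delta(i,j),\|g^i(x_0)-g^j(x_0)\|\}$. If $\|\hat g(x_0)\|\le0.95\epsilon$, output $x_0$ and stop.
2. **Run**. For $i=0,\dots,\ell-1$, broadcast $x_i$ for one round. Let $u_i$ be the average of the $K$ reports and substitutes, and set $x_{i+1}=x_i-\eta u_i/\|u_i\|$, with no move if $u_i=0$. If some $\mathcal C_k$ is empty, use $g^k(x_0)$ as the substitute.
3. **Check**. Call $i$ *good* if $\hat f(x_i)\le\hat f(x_0)-i\theta$. Hold a roll call at $x_\ell$. If $\ell$ is good, accept all $\ell$ steps and start a new epoch from $x_\ell$.
4. **Repair**. Otherwise the epoch is *broken*.
   - By bisection, using at most $\lceil\log_2\ell\rceil$ roll calls, find a good $i$ such that $i+1$ is not good.
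   - For each client $k$ that missed step $i$, let $E_k$ be the distance from its substitute to $g^k(x_i)$. Call this a *mistake* if $E_k>5\sigma$.
   - In weighted mode, double $\omega_{k,j}$ for every mistaken $k$ and every witness $j$ that $k$ had at that step.
   - Switch the mode, accept $i$ steps, and start a new epoch from $x_i$.

**Remark on Cost**: A client uploads one gradient and one scalar per round. The server computes $O(K^2)$ distances per round, the same order as the pairwise scores of FL-FDMS, and performs $O(K^3)$ further scalar operations.

### 5.2 Convergence Analysis

A *trial* is a broken epoch after which the algorithm does not stop. Its index, active set, witnesses and mistakes are those of the step $i$ found in the repair. We write $g^j=g^j(x_i)$. The proofs are in Appendix A.

**Lemma 1.** At most $17N$ steps are accepted in total. In a trial with index $i$, the sizes $E_k$ of the mistakes sum to more than $\epsilon K/8$, and each is at most $1.5\,i\epsilon$.

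Thus a trial either makes much progress or contains many mistakes. The remaining lemmas limit the mistakes, and they use Assumption 3.

**Lemma 2.** In a trial, the witnesses $j$ of an inactive client $k$ that satisfy $\|g^j-g^k\|\ge(E_k-\sigma)/2$ hold at least half of the vote.

**Lemma 3.** For each client $k$:

- (a) If $k$ has $a$ witnesses at one of its mistakes, then at most $a$ trials from that one on, inclusive, contain a mistake for $k$.
- (b) At most $4\ln K+4\sqrt{\alpha K}$ plain trials contain a mistake for $k$.
- (c) At most $B\log_2K$ weighted trials contain a mistake for $k$.

Summing (b) over the clients does not give the optimal rate. We also need that large mistakes cannot be spread over many trials. Call a mistake *severe* if $E_k>\Lambda\sigma$, where $\Lambda=1+40\ln(4K)$.

**Lemma 4.** For every real $M\ge1$, at most $(2+4\ln K)K/\sqrt M$ plain trials contain $M$ or more severe mistakes.

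## 6 Limits of Friend Discovery

The hard objective is a chain of $J$ stages. Passing stage $j$ requires a key $b_j\in\{\pm1\}^r$, whose bits are held by different clients. The schedule hides the key for a whole window of rounds, although every missing client has an identical active twin.

**Definition 2 (Design).** Let $b\in\{\pm1\}^{J\times r}$ and $\gamma\in(0,1]$. A $(J,\gamma)$-design gives each client a fixed *lane* $l(k)\in\{1,\dots,r\}$ and signs $s^k_1,\dots,s^k_J\in\{-1,0,1\}$. It also fixes a schedule, independent of $b$, that begins with $J$ consecutive windows of rounds. We require:

- **(D1)** $s_j^k$ is a function of $b_{1,l(k)},\dots,b_{j,l(k)}$.
- **(D2)** $\sum_{k:\,l(k)=l}s_j^k=a_j\,b_{j,l}\,\gamma K/r$, where $a_j\in[\frac12,1]$ depends on neither $b$ nor $l$.
- **(D3)** If $k$ is active in a round of window $j$ other than the last, then $s_j^k$ does not depend on $b$.

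Clients with the same lane and the same signs are *twins*.

**Lemma 5.** There is a universal $C_1$ with the following property. Suppose the windows of a $(J,\gamma)$-design cover more than $T$ rounds, and
$$J\le T+1,\qquad J\le\frac{\gamma N}{C_1r},\qquad\gamma D\ge C_1\sqrt r.\tag{1}$$
Then for every algorithm there are keys $b$ and objectives on which its output after $T$ rounds has $\|\nabla f\|>\epsilon$ with probability at least $3/4$. The objectives satisfy Assumption 1 and $\sigma_{i,j}\le\sigma_P$, and twins have identical objectives.

**Lemma 6.** Let $P\ge12$ be an integer with $\gamma:=Pr/K\le\alpha$. Put $m=\lfloor1/\gamma\rfloor$ and $n=\min\{B,\lfloor\sqrt{P/12}\rfloor\}$. For every $J\le mn$ and any window lengths, there is a $(J,\gamma)$-design such that:

- (a) There are $m$ disjoint teams of $\gamma K$ clients, and only members of team $j\bmod m$ miss rounds of window $j$.
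- (b) Everyone is active in the last round of each window, and after window $J$.
- (c) For every $b$, Assumption 3 holds with twins as friends.

Lemma 6 is the counterpart of Lemma 3: about $n^2$ clients can hide $n$ successive bits. Both lemmas, and Theorems 2 and 3, are proved in Appendix B.

## 7 Conclusion

Hidden friendship adds $\tilde\Theta(\tau R)$ rounds to nonconvex FL under adversarial dropout, and witness voting attains this price. Frequent joint participation alone does not make discovery affordable. Our bounds count communication rounds with accurate local reports. They do not settle the optimal number of data samples, the exact logarithmic factors, or the best constant in the condition $\epsilon\ge10\alpha\sigma_F$.

## References

[1] H. Wang and J. Xu. Combating client dropout in federated learning via friend model substitution. arXiv:2205.13222, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

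[3] X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. arXiv:2106.04159, 2021.

[4] Y. Yan et al. Distributed non-convex optimization with sublinear speedup under intermittent client availability. arXiv preprint, 2020.

[5] Y. Sun, Y. Mao, and J. Zhang. MimiC: Combating client dropouts in federated learning by mimicking central updates. arXiv:2306.12212, 2023.

[6] S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. NeurIPS, 2022.

[7] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. arXiv:2409.17446, 2024.

[8] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.

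[9] L. Su, M. Xiang, J. Xu, and P. Yang. Federated learning in the presence of adversarial client unavailability. arXiv:2305.19971, 2023.

[10] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

[11] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[12] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.

[13] M. Werner, L. He, M. Jordan, M. Jaggi, and S. P. Karimireddy. Provably personalized and robust federated learning. TMLR, 2023.

[14] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 1988.

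[16] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[17] B. Haeupler, D. E. Hershkowitz, and Z. Tan. Parallel greedy spanners. arXiv preprint, 2023.

[18] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[19] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

## Appendix A: Proof of the Upper Bound

The table $\delta$ is a maximum of pseudometrics, so it satisfies the triangle inequality. It only increases, and $\delta(i,j)\le\sigma_{i,j}$ at all times. Hence the set
$$\mathcal U_k=\{j\in\mathcal K:\delta(k,j)\le2\sigma\}$$
only shrinks and always contains $\mathcal B_k$. Under Assumption 3, $\mathcal C_k$ always contains a friend of $k$. Every trial is followed by an audit at its point $x_i$, after which $\delta(j,k)\ge\|g^j-g^k\|$ for all pairs.

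### A.1 Proof of Lemma 1

Accepting $i$ steps lowers $\hat f$ at the anchor by at least $i\theta$. Since $|\hat f-f|\le\theta/2$, the number of accepted steps is at most $(\Delta+\theta)/\theta=16N+1\le17N$.

In a trial the stopping test fails at $x_i$, so $\|\nabla f(x_i)\|>0.9\epsilon$. Suppose that $\|u_i-\nabla f(x_i)\|\le0.7\epsilon$. Then $u_i\ne0$, and
$$2\langle\nabla f(x_i),u_i\rangle\ge\|u_i\|^2+(0.81-0.49)\epsilon^2\ge\epsilon\|u_i\|.$$
Smoothness gives
$$f(x_{i+1})\le f(x_i)-\eta\epsilon/2+L\eta^2/2=f(x_i)-2\theta.$$
Thus $\hat f(x_{i+1})\le\hat f(x_i)-\theta$ and $i+1$ is good, a contradiction. It follows that
$$\frac1K\sum_{k\notin\mathcal S}E_k\ge\|u_i-\hat g(x_i)\|>0.65\epsilon.$$
Clients without a mistake contribute at most $5\alpha\sigma=0.5\epsilon$ to the left side. So the mistakes sum to more than $0.15\epsilon K>\epsilon K/8$.

Every candidate for $k$ was within $\sigma$ of $k$ at the anchor. Hence no mistake occurs at index $0$, and $i\ge1$. Since $\|x_i-x_0\|\le i\eta$,
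$$E_k\le\sigma+4\cdot\frac\epsilon{20}+2Li\eta=\sigma+(i+0.2)\epsilon.$$
The fallback substitute $g^k(x_0)$ obeys the same bound and is exact at index $0$. For a mistake we have $\sigma<E_k/5$, so $E_k\le1.25(i+0.2)\epsilon\le1.5\,i\epsilon$. ∎

### A.2 Proof of Lemma 2

The function $\mathrm{rad}_k$ is $1$-Lipschitz, and some candidate is a friend of $k$. Therefore $\mathrm{rad}_k(g^{\phi(k)})\le\mathrm{rad}_k(g^k)+\sigma$. Two strict majorities share a witness, so
$$E_k\le\mathrm{rad}_k(g^{\phi(k)})+\mathrm{rad}_k(g^k)\le2\,\mathrm{rad}_k(g^k)+\sigma.$$
By minimality of the radius, the witnesses strictly closer to $g^k$ than $\mathrm{rad}_k(g^k)$ hold at most half of the vote. ∎

In particular, after a mistake, witnesses holding at least half of the vote leave $\mathcal U_k$ permanently.

### A.3 Proof of Lemma 3

(a) Let $\phi_1,\phi_2,\dots$ be the substitutes at the given mistake and at the later mistakes for $k$. At the $p$-th of these trials, $\delta(k,\phi_p)\le\sigma$. So $\mathcal B_{\phi_p}\subseteq\mathcal U_k$ at that trial and at all earlier times.

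In that trial, every $j\in\mathcal B_{\phi_p}$ has $\|g^j-g^k\|\ge E_k-\sigma>4\sigma$, and so it leaves $\mathcal U_k$. The sets $\mathcal B_{\phi_p}$ are therefore pairwise disjoint.

By Assumption 3, each of these sets meets the active set of the first of these trials. Each thus contains a different witness of that trial, and there are at most $a$ of them.

(b) Let $s=\alpha K$. We count three kinds of plain mistakes.

- If $|\mathcal U_k|>2s$, at least half of $\mathcal U_k$ is active, and the mistake removes at least a quarter of $\mathcal U_k$. This happens at most $\log_{4/3}K\le4\ln K$ times.
- If $|\mathcal U_k|\le2s$ and there are more than $2\sqrt s$ witnesses, the mistake removes more than $\sqrt s$ members. This happens at most $2\sqrt s$ times.
- By (a), at most $2\sqrt s$ mistakes have $2\sqrt s$ or fewer witnesses.

(c) The total weight $\sum_{j\in\mathcal U_k}\omega_{k,j}$ starts at $K$. At a weighted mistake, at least half of the witnesses' weight leaves $\mathcal U_k$ and the rest is doubled. So the total, measured after each audit, never increases.

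Each such mistake doubles the weight of one of the $B$ friends in Assumption 3. These friends stay in $\mathcal U_k$, so each is doubled at most $\log_2K$ times. ∎

### A.4 Proof of Lemma 4

Let $\delta$ and $\delta'$ be the table before and after the audit that follows a trial. Call a pair $(k,j)$ *torn* in this trial if
$$\delta(k,j)\le2\sigma\qquad\text{and}\qquad\delta'(k,j)>20\sigma\ln(4K).$$
Choose a matching of torn pairs in each trial. We claim that these matchings have total size at most $2K\ln K$.

Define
$$Z_k=\sum_{v\in\mathcal K}e^{-\delta(k,v)/(10\sigma)}\in[1,K],$$
and define $Z'_k$ likewise from $\delta'$. These quantities never increase.

Fix a torn pair and a client $v$. One of $\delta'(k,v)$ and $\delta'(j,v)$ exceeds $10\sigma\ln(4K)$, so its term is below $1/(4K)$. The other term is at most its old value, and the two old terms are within a factor $e^{1/5}$ of each other. Summing over $v$,
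$$Z_k'+Z_j'\le e^{1/5}\min\{Z_k,Z_j\}+\tfrac14\le\tfrac32\min\{Z_k,Z_j\}.$$
Hence $Z_k'Z_j'\le\frac9{16}Z_kZ_j$. Each matched pair therefore lowers $\sum_k\ln Z_k\in[0,K\ln K]$ by at least $\ln(16/9)>1/2$. This proves the claim.

Call a mistake *thin* if it has at most $\sqrt M$ witnesses. By Lemma 3(a), each client has at most $\sqrt M$ thin mistakes. So at most $2K/\sqrt M$ trials contain $M/2$ or more thin mistakes.

Consider any other plain trial with at least $M$ severe mistakes. More than $M/2\ge\sqrt M/2$ of them are not thin. By Lemma 2, each of these inactive clients forms torn pairs with more than $\sqrt M/2$ active clients. A maximal matching of these pairs has size at least $\sqrt M/2$. By the claim, there are at most $4K\ln K/\sqrt M$ such trials. ∎

### A.5 Proof of Theorem 1

The stopping test and Assumption 2 give $\|\nabla f\|\le\epsilon$ at the output.

**From trials to rounds.** Let $I$ be the number of trials, so that at most $I+1$ epochs are broken. The run lengths $\ell$ sum to at most $17N+(I+1)\tau$.

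A roll call outside the broken epochs either determines the length of the next run or is held at the output point. These roll calls take at most $\sum\ell+\tau$ rounds. A broken epoch holds at most $1+\lceil\log_2\tau\rceil$ roll calls. The number of rounds is therefore at most
$$34N+\tau+(I+1)\,\tau\,(3+\lceil\log_2\tau\rceil).\tag{2}$$

**Counting trials.** We may assume $\alpha K\ge1$, since otherwise there are no trials. For $H\in(0,\infty]$, call a trial *$H$-bounded* if all its mistakes have $E_k\le H\epsilon$. Lemma 1 gives two facts.

- A trial that is not $H$-bounded accepts more than $H/1.5$ steps. There are at most $26N/H$ such trials.
- An $H$-bounded trial has more than $K/(8H)$ mistakes. Such a trial exists only if $H>1/(8\alpha)$.

Taking $H=1/(8\alpha)$ gives $I\le208\alpha N$. This does not use Assumption 3, and it proves the last sentence of the theorem.

Now let Assumption 3 hold. Every substitute is then another client's report, so every trial is $D$-bounded.

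*Weighted trials.* By Lemma 3(c), at most $8HB\log_2K$ weighted trials are $H$-bounded. Taking $H=\sqrt{N/B}$ or $H=D$, the number of weighted trials is
$$O\big(\min\{(BN)^{1/2},\,BD\}\log K\big).$$

*Plain trials.* In an $H$-bounded plain trial, either the severe mistakes or the remaining mistakes sum to more than $\epsilon K/16$.

In the first case there are at least $M=\max\{1,K/(16H)\}$ severe mistakes. By Lemma 4, this occurs $O(\min\{K,\sqrt{KH}\}\log K)$ times.

In the second case there are more than $\epsilon K/(16\Lambda\sigma)=5\alpha K/(8\Lambda)$ mistakes. By Lemma 3(b) and $\alpha K\ge1$, this occurs at most
$$\frac{8\Lambda}{5\alpha}\big(4\ln K+4\sqrt{\alpha K}\big)=O\big(\sqrt{K/\alpha}\,\log^2K\big)$$
times. If it occurs at all, then $1/\alpha\le\min\{K,8H\}$.

Thus $O(\min\{K,\sqrt{KH}\}\log^2K)$ plain trials are $H$-bounded. Taking $H=(N^2/K)^{1/3}$ or $H=D$, the number of plain trials is
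$$O\big(\min\{(KN)^{1/3},\,(KD)^{1/2},\,K\}\log^2K\big).$$

The modes alternate between trials, so $I$ is at most one plus twice the smaller of the two counts. Together with $I\le208\alpha N$, this gives $I=O(1+R\log^2K)$. Substituting in (2) completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 5

**The objectives.** Draw $b$ uniformly at random. The variable is $w\in\mathbb R^{J\times r}$, and $w_0=0$. Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Set $z_0=1$, and for $1\le j\le J$ define
$$z_j=\frac1r\sum_{l=1}^rb_{j,l}\tanh w_{j,l},\qquad h_j^k=\frac{s_j^k}\gamma\tanh w_{j,l(k)},$$
$$G_j=\chi(z_{j-1})\Big[1-\chi\Big(32\sum_{i\ge j}\big(z_i-\tfrac18\big)_+^2\Big)\Big].$$
Before rescaling, the objectives are
$$f=\frac{\|w\|^2}{32r}-\sum_{j=1}^J\chi(z_{j-1})(1+a_jz_j),\qquad F^k=f+\sum_{j=1}^JG_j\,(a_jz_j-h_j^k).$$
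By (D2), the average of $h_j^k$ over the clients is $a_jz_j$, so $f$ is the average of the $F^k$. Twins have identical objectives. Also $f(0)-\inf f\le2J$.

**Regularity.** Each $z_j$ depends only on row $j$ of $w$, and its gradient and Hessian have norm at most $1$. The Hessian of $f$ is therefore block tridiagonal with bounded blocks, and it has norm $O(1)$.

The map $w\mapsto z$ has a bounded and Lipschitz Jacobian, with universal constants. The function $q(z)=\sum_{i\ge j}(z_i-\frac18)_+^2$ has a $2$-Lipschitz gradient. Wherever a derivative of $\chi$ is nonzero at $32q$, we have $\|\nabla q\|=2\sqrt q\le\frac14$. Hence $\nabla G_j$ is $O(1)$-bounded and $O(1)$-Lipschitz. The gradient of each summand $G_j(a_jz_j-h_j^k)$ is then $O(1/\gamma)$-bounded and $O(1/\gamma)$-Lipschitz.

If $G_j\ne0$, then $z_{j-1}>\frac14$ and $z_i<\frac14$ for all $i\ge j$. At any point this holds for at most one $j$. Since $G_j\ge0$, its gradient vanishes wherever $G_j$ does. So at most one summand contributes to the gradient at a point, and at most two contribute to a difference of gradients.

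Consequently, for a universal $C_0$, every $\nabla F^k$ is $(C_0/\gamma)$-Lipschitz and $\|\nabla F^i-\nabla F^k\|\le C_0/\gamma$ everywhere.

**Large gradients.** Suppose $z_J<\frac12$, and let $j\ge1$ be the first index with $z_j<\frac12$. Then $\chi(z_{j-1})=1$. Writing $y_l=b_{j,l}w_{j,l}$,
$$-r\,b_{j,l}\frac{\partial f}{\partial w_{j,l}}=\operatorname{sech}^2(y_l)\big[a_j+\chi'(z_j)(1+a_{j+1}z_{j+1})\big]-\frac{y_l}{16}\ \ge\ \frac12\operatorname{sech}^2(y_l)-\frac{y_l}{16},$$
where the $\chi'$ term is absent if $j=J$.

The right side is at least $1/16$ whenever $y_l\le1$. For $|y_l|\le1$ this follows from $\operatorname{sech}^2(1)>0.4$, and for $y_l<-1$ it follows from the linear term.

Let $p$ be the fraction of lanes with $y_l\le1$. Since $\tanh1>\frac34$, we have $\frac12>z_j\ge\frac34(1-p)-p$, so $p>\frac17$. Therefore
$$z_J<\tfrac12\quad\Longrightarrow\quad\|\nabla f\|>\frac1{43\sqrt r}.\tag{3}$$

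**Hiding the keys.** Let $F^k_{(j)}$ be the formula for $F^k$ with $z_j,\dots,z_J$ replaced by $0$. It coincides with $F^k$ on the open set
$$\Omega_j=\{w:z_i(w)<\tfrac18\text{ for all }i\ge j\}.$$
Indeed, on $\Omega_j$ the terms of index above $j$ vanish, and those of index below $j$ do not involve $z_j,\dots,z_J$. Also $G_j=\chi(z_{j-1})$ there, so the two occurrences of $a_jz_j$ cancel. By (D1), $F^k_{(j)}$ depends on $b$ only through $b_1,\dots,b_{j-1}$ and $s_j^k$.

Fix the algorithm's randomness. Consider the modified execution in which client $k$ evaluates $F^k_{(j)}$ during window $j$. By induction, using (D1) and (D3):

- Until the last round of window $j$, the states of all parties are functions of $b_1,\dots,b_{j-1}$.
- In that last round, the queries of client $k$ depend in addition only on the bit $b_{j,l(k)}$.
- After that round, all states are functions of $b_1,\dots,b_j$.

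Hence a query $w$ made in window $j$ is independent of at least $r-1$ bits of each $b_i$ with $i\ge j$. Since $r\ge16$, the event $z_i(w)\ge\frac18$ requires these bits to contribute at least $r/16$ to $rz_i$. By Hoeffding's inequality, this has probability at most $e^{-r/512}$.

The output is produced before window $J$ ends, so it is independent of $b_J$. The same bound therefore applies to the event that the output has $z_J\ge\frac12$.

There are at most $TKQJ+1\le KQ(T+1)^2$ such events. With probability at least $3/4$, none occurs. In that case the modified and true executions coincide, and (3) applies to the output. By averaging, some fixed $b$ has the same guarantee over the algorithm's randomness.

**Rescaling.** Let $\lambda=43\sqrt r\,\epsilon$ and $\kappa=\gamma L/(\lambda C_0)$, and replace $F^k(w)$ by $(\lambda/\kappa)F^k(\kappa w)$. The new objectives are $L$-smooth, and (3) becomes $\|\nabla f\|>\epsilon$. The initial gap is at most $2J\lambda^2C_0/(\gamma L)$, and the dissimilarity is at most $\lambda C_0/\gamma$. With $C_1=2\cdot43^2C_0$, condition (1) bounds these by $\Delta$ and $\sigma_P$. ∎

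### B.2 Proof of Lemma 6

Form $m$ teams, each with $P$ clients in every lane. Leftover clients have all signs zero and are always active. Stage $j$ belongs to team $j\bmod m$, and $s_j^k=0$ for clients outside that team. Each team has at most $n$ stages, which we call its *turns*.

Fix a team and a lane. Let $\xi_1,\dots,\xi_n$ be the bits of this lane at the team's turns, with unused bits set to $+1$. Each of the $P$ clients gets a *type* $u\in\{1,\dots,n,\infty\}$. At turn $i$, a client of type $u$ has sign
$$\xi_i\ \text{ if }i<u,\qquad-\xi_i\ \text{ if }i=u,\qquad0\ \text{ if }i>u.$$
Clients of equal type are thus twins. Types are assigned as follows.

- There are $2n^2$ *speakers*, labeled $(i,e,v)$ with $i,v\in\{1,\dots,n\}$ and $e\in\{\pm1\}$. If $e\ne\xi_i$, the speaker has type $i$. If $e=\xi_i$, it has type $v$ when $v>i$, and type $\infty$ when $v\le i$.
- There are $n$ *sentinels*, one of each finite type.
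- All other clients have type $\infty$.

In the window of turn $i$, except in its last round, the active clients among these $P$ are the speakers $(i,\cdot,\cdot)$ and the sentinels of type less than $i$. At all other times all $P$ are active. This gives (a) and (b).

Speaker $(i,e,v)$ has sign $\xi_{i'}$ at each turn $i'<i$, and sign $e$ at turn $i$, whatever $\xi_i$ is. At a later turn $i'$, its sign is determined by $\xi_i$ and $\xi_{i'}$. All other clients have fixed types. This proves (D1).The signs of the active clients at turn $i$ are the labels $e$ of the speakers, and zero for everyone else. This proves (D3).

The number of clients of each type does not depend on the bits. Since $2n^2+n\le P/4$, at least $3P/4$ clients have type $\infty$. The signs at turn $i$ therefore sum to $a\xi_iP$ for a deterministic $a\in[\frac12,1]$. As $P=\gamma K/r$, this proves (D2).

Finally, every type has an active representative at turn $i$:

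| Type | Representative |
|---|---|
| $\infty$ | speaker $(i,\xi_i,1)$ |
| finite $u>i$ | speaker $(i,\xi_i,u)$ |
| $u=i$ | speaker $(i,-\xi_i,1)$ |
| $u<i$ | sentinel of type $u$ |

Each type uses at most $n\le B$ representatives in total. This proves (c). ∎

### B.3 Proof of Theorem 2

Take $C=\max\{12,2C_1\}$. The bound on $T$ implies $T\le2cN/r$ or $T\le2c\tau R/r$.

**Case $T\le2cN/r$.** Let nobody drop out, and use $J=T+1$ windows of one round each. In every lane, give $\lfloor K/r\rfloor$ clients the signs $s_j^k=b_{j,l(k)}$. Give all remaining clients zero signs. This is a $(J,1)$-design, and (1) holds for small $c$. Lemma 5 applies.

**Case $T\le2c\tau R/r$.** Put
$$X=\min\{K,N,D\},\qquad\gamma_0=\max\Big\{\frac RN,\ \frac{Cr}X\Big\}\le\alpha,\qquad P=\Big\lfloor\frac{\gamma_0K}r\Big\rfloor\ge12.$$
Then $\gamma=Pr/K\in[\gamma_0/2,\gamma_0]$. In particular,
$$\gamma D\ge C_1\sqrt r,\qquad\frac{\gamma N}{C_1r}\ge\max\Big\{1,\ \frac R{2C_1r}\Big\}.$$
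The parameters of Lemma 6 satisfy
$$mn\ge\frac1{14}\min\Big\{\frac B{\gamma_0},\ \sqrt{\frac K{r\gamma_0}}\Big\}\ge\frac R{14\,Cr}.$$
If $\gamma_0=R/N$, the last inequality follows from $R^2\le BN$ and $R^3\le KN$. If $\gamma_0=Cr/X$, it follows from $R\le BX$ and $R\le\sqrt{KX}$, which hold for each of the three possible values of $X$.

So the integer $\bar J=\min\{mn,\lfloor\gamma N/(C_1r)\rfloor\}$ is at least a universal constant times $R/r$. For small $c$ we get $\bar J>T/\tau$, and hence $J:=\lfloor T/\tau\rfloor+1\le\bar J$.

Apply Lemma 6 with $J$ windows of length $\tau$. They cover more than $T$ rounds. At most $\gamma K\le\alpha K$ clients drop out in a round, and Assumptions 3 and 4 hold. Lemma 5 completes the proof. ∎

### B.4 Proof of Theorem 3

Let $C\ge72$ and $P=\lfloor\alpha K/(3r)\rfloor$. Then $P\ge12r^2$ and $\gamma\in[\alpha/6,\alpha/3]$. In Lemma 6 we have $m\ge3$ and $n\ge r$.

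Take $J=\lfloor\log_2(T+1)\rfloor+1\le\min\{r,T+1\}$, and let window $j$ consist of rounds $2^{j-1},\dots,2^j-1$. The windows cover more than $T$ rounds. For small $c$, the choice of $\epsilon$ gives $\alpha N\ge6C_1r^2$ and $\alpha D\ge6C_1\sqrt r$, so (1) holds.

It remains to check joint participation. Fix two clients and a round $t$ in window $j$.

- If $j\le3$, then $t\le7$, and both clients were active in round $1$.
- If $j\ge4$, windows $j-3$, $j-2$ and $j-1$ belong to three different teams, one of which contains neither client. Both clients were active throughout that team's window, which has at least $2^{j-4}\ge t/16$ rounds.

After window $J$ everyone is active, so the requirement continues to hold. Lemma 5 now gives the result. ∎
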